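# The Limits of Bias-Robust Prevalent Information in EHRs - a Minimax Multiple-Testing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biobank participants diagnosed before recruitment, the "prevalent" cases, can greatly raise the power of genetic analyses of onset age. This gain rests on assumptions about who survives and who volunteers. We determine how much of it can be kept when error control must hold under arbitrary bias in the prevalent cases. We work in the local Gaussian limit of the illness-death model, with a growing number of independent variants and a fixed ratio $\rho$ of prevalent to incident information. Power is evaluated when the prevalent cases are in fact unbiased. Under familywise error control we find the minimax power up to $o(1)$, at every sparsity level. Without sparsity, the best efficiency relative to an incident-only Bonferroni analysis is
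$$\min\{1+\rho,\ 4(1+\rho)/(2+\rho)\}.$$
Thus robustness costs no efficiency exactly when $\rho\le2$, and the gain is always less than fourfold. The false discovery rate has no such barrier: for every $\rho$, a robust procedure asymptotically recovers the discoveries of the fully pooled Benjamini-Hochberg analysis run at almost the same level.

**keywords:** EHR; Left truncation; Minimax power; Multiple testing; Prevalent; Replicability.

## 1 Introduction

Biobanks linked to electronic health records (EHRs) contain two kinds of cases. Incident cases are diagnosed during follow-up, and prevalent cases were diagnosed before recruitment. The partial likelihood (PL) for disease onset, adjusted for delayed entry, uses only the incident cases.

Keret and Gorfine (2023) brought the prevalent cases into Cox regression through a pairwise pseudolikelihood. In the UK Biobank (UKB) their method replicated 11 of 31 variants associated with urinary bladder cancer, against six for the PL. Their simulations showed relative efficiencies between about 1.3 and 2.2, and little sensitivity to misspecified models for death and censoring.

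Prevalent cases are nonetheless a selected group. They had to survive their disease and then volunteer, and a variant that affects either step can appear to affect onset. The PL is immune to this selection, because it conditions on the history at recruitment. It is natural to ask how far the gain from prevalent cases can be pushed if the same immunity is required.

For a single variant, no gain is possible. For a large panel, however, the agreement between the incident and prevalent results can be checked across variants. We find exactly how much such a check can achieve.

### 1.1 Related Work

Likelihoods that combine the two kinds of cases were studied by Saarela et al. (2009) and Vakulenko-Lagun and Mandel (2016). More recently, Gorfine et al. (2024) and Zucker and Gorfine (2026) used prevalent cases to estimate cumulative incidence. These methods correct for survival until recruitment, but do not allow arbitrary selection on disease history.

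Kopp-Schneider et al. (2020) showed that arbitrarily biased external data typically cannot improve a single test. Such data can help in high dimensions, as a recent study of confidence balls shows (arXiv:2612.13856).

In multiple testing, the standard safe device is to turn the doubtful data into weights for valid p-values (Genovese et al., 2006; Roeder and Wasserman, 2009; Dobriban et al., 2015). The closest precedent is in family studies, where a confounded statistic screens variants for an unconfounded test (Van Steen et al., 2005; Ionita-Laza et al., 2007). Weights need not be normalized if they are e-values (Ignatiadis et al., 2024), but the auxiliary data must then be valid themselves.

Masking and cross-weighting also let the p-values guide the procedure (Lei and Fithian, 2018; Duan et al., 2020; Ignatiadis and Huber, 2021). Cai et al. (2019) attain oracle power with an auxiliary statistic, under a mixture model and with asymptotic false discovery rate control. We know of no earlier sharp bound over all procedures that control the familywise error under arbitrary auxiliary bias.

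### 1.2 Our Contribution

We reduce the problem locally to a Gaussian experiment, and then let the number of variants grow with $\rho$ fixed. Our main result is the exact limiting minimax power under robust familywise error rate (FWER) control. The impossibility bound applies to procedures that see the full individual records, so it covers any refinement of the pairwise approach. One procedure attains it at all sparsity levels, and keeps its power when polynomially many other variants are biased. Without sparsity, Bonferroni weights computed from the prevalent statistics give no worst-case gain, whereas the optimal gain approaches four for large $\rho$.

We also show that the barrier is absent for the false discovery rate (FDR), uniformly over the genetic effects. Our procedures are designed to prove sharpness and are not tuned for practical panel sizes.

Three ingredients are borrowed: the contrast of Hausman (1978), the second-moment method for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004), and calibration through a confidence bound on a nuisance quantity (Berger and Boos, 1994).

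## 2 Methodology

Write $T_1$ and $T_2$ for the ages at onset and death, with $T_1=\infty$ after a disease-free death. Let $R\le C$ be the ages at recruitment and censoring. The onset hazard is $h_{12}$, with integral $H_{12}$. The cohort consists of $n$ independent people sampled given $T_2>R$, and expectations refer to this cohort. Each person has standardized genotypes $\mathbf G=(G_1,\dots,G_m)$. Other covariates are omitted.

Genetic effects are small, so we work near a reference law $P_0$. Under $P_0$ the genotypes are independent of each other and of everything else, and $(R,C)$ is independent of the life history in the population. Appendix A.1 lists the assumptions. Define
$$M(t)=1\{T_1\le t\}-H_{12}(t\wedge T_1\wedge T_2),\qquad \phi_1=M(C)-M(R),\qquad \phi_2=M(R)-\mathbb E\{M(R)\mid R\}.$$
The prospective residual $\phi_1$ and the retrospective residual $\phi_2$ are orthogonal. Put
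$$I_l=\mathbb E\phi_l^2,\qquad I=I_1+I_2,\qquad \rho=I_2/I_1,\qquad \kappa=\sqrt\rho .$$
Here $I_1$ is the probability of being an incident case, and
$$I_2=\mathbb E\operatorname{Var}\big[1\{T_1\le R\}\{1+H_{12}(R)-H_{12}(T_1)\}\mid R\big].$$
For a rare disease, $\rho$ is therefore close to the ratio of prevalent to incident cases.

### 2.1 The Limiting Experiment

We perturb $P_0$ in two ways, holding the cohort distribution of $(R,C,\mathbf G)$ fixed. The onset hazard becomes $h_{12}(t)\exp(\boldsymbol\beta^T\mathbf G)$. Survivors participate with probability proportional to $\exp(\boldsymbol\delta^T\mathbf G\phi_2)$, so that $\delta_j$ lets variant $j$ change the chance that a diagnosed person enters the cohort. Take $\beta_j=\theta_j/\sqrt{nI}$ and $\delta_j=b_j/\sqrt{nI_2}$, and let
$$X_j=(nI_1)^{-1/2}\sum_{i=1}^nG_{ij}\phi_{1i},\qquad Y_j=(nI_2)^{-1/2}\sum_{i=1}^nG_{ij}\phi_{2i}.$$
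The statistic $X_j$ is asymptotically equivalent to the PL score statistic. In the limit these $2m$ variables are independent, with
$$X_j\sim N\Big(\frac{\theta_j}{\sqrt{1+\rho}},1\Big),\qquad Y_j\sim N\Big(\frac{\kappa\theta_j}{\sqrt{1+\rho}}+b_j,1\Big).\tag{1}$$
A procedure is a possibly randomized set $D\subseteq\{1,\dots,m\}$ of discoveries.

**Proposition 1.** *Under assumptions A.1–A.3, fix $m$ and let $n\to\infty$.*

*(i) Let $D_n$ be any procedures based on the full records. There are a subsequence and a procedure $D$ in model (1) such that, for every $(\boldsymbol\theta,\mathbf b)$, the law of $D_n$ converges along the subsequence to that of $D$.*

*(ii) Consider any local departure from $P_0$ with score $\sum_jG_j(\theta_j\phi_1/\sqrt I+\chi_j)$, where the $\chi_j$ are square-integrable functions of the non-genetic data, orthogonal to $\phi_1$. Then $(\mathbf X,\mathbf Y)$ converges in law to (1), for some $\mathbf b$. This remains true if $\phi_1,\phi_2$ are replaced by estimates that do not use the genotypes and whose average squared errors are $o_p(1)$ under $P_0$.*

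Part (i) transfers impossibility results from model (1) to the cohort. Part (ii) transfers validity. It covers local genetic effects on both mortality hazards, on the censoring hazard and on the distribution of the history at recruitment, since all these scores are orthogonal to $\phi_1$.

It is convenient to rotate the data. Let
$$Z_j=\frac{X_j+\kappa Y_j}{\sqrt{1+\rho}},\qquad U_j=\frac{Y_j-\kappa X_j}{\sqrt{1+\rho}},\qquad u_j=\frac{b_j}{\sqrt{1+\rho}}.$$
Model (1) then consists of the independent variables
$$Z_j\sim N(\theta_j+\kappa u_j,1),\qquad U_j\sim N(u_j,1),\qquad j=1,\dots,m.\tag{2}$$
Variant $j$ is *null* if $\theta_j\le0$, and *biased* if $u_j\ne0$. The FWER is the probability that $D$ contains a null variant. The FDR is the expected proportion of null variants in $D$, with $0/0=0$. A procedure is *robust* if it controls its error rate for all $(\boldsymbol\theta,\mathbf u)\in\mathbb R^{2m}$.

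The pooled statistic $Z_j$ is the efficient estimator of $\theta_j$ when $\mathbf u=\mathbf 0$ is known. The PL estimator is $Z_j-\kappa U_j$, with variance $1+\rho$. Hence no regular estimator, pairwise or otherwise, has efficiency above $1+\rho$ relative to the PL at $P_0$.

### 2.2 Familywise Error - The Lower Bound

Fix $\alpha\in(0,1)$. For $a>0$ and an integer $1\le s\le m$, define the minimax power
$$\Pi_m(a,s)=\sup_D\ \inf\big\{{\Pr}_{\boldsymbol\theta,\mathbf 0}(j\in D):\ \boldsymbol\theta\text{ has at most }s\text{ nonzero entries},\ \theta_j\ge a\big\},$$
where $D$ ranges over robust procedures with FWER at most $\alpha$. With $\xi_1,\xi_2$ independent standard normal variables, let
$$L=\sqrt{2\log m},\qquad \tau_s=\sqrt{(1+\rho/2)\log s},$$
$$p_m(a,s)=\Pr\big(a+\xi_1>L,\ \ a+\xi_1-\kappa\xi_2/2>\tau_s\big).$$

**Theorem 1.** *In model (2), with $\rho>0$ and $\alpha$ fixed, as $m\to\infty$,*
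$$\Pi_m(a,s)\le\alpha+(1-\alpha)\,p_m(a,s)+o(1),\tag{3}$$
*uniformly in $a$ and $s$. The bound holds even if FWER control is demanded only when at most $\sqrt s$ variants are biased.*

The term $\alpha$ reflects the option of rejecting everything with probability $\alpha$. The probability $p_m$ describes two hurdles. The first, $Z_j>L$, is the usual price of multiplicity. The second, $Z_j-\kappa U_j/2>\tau_s$, is the price of robustness. Its statistic is the simple average of the pooled and PL estimators.

The second hurdle comes from a polygenic background. Many variants have true effects below the significance threshold, and a few of them are replaced by null variants whose bias imitates that effect. The replacement cannot be detected, yet it produces false signals that look like the variant being tested.

### 2.3 The Proposed Approach

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\xi\sim N(0,1)$. Put $\epsilon=L^{-1/2}$ and $c=L^{1/8}$. Our rejection regions for $(Z_j,U_j)$ are
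$$A(z,w)=\{(x,y):\ x>z,\ \ y\le c,\ \ x-\kappa y/2>w\}.$$
Biases smaller than $L^{-2}$ are harmless, so the quantity to control is
$$B(z,w)=\sum_{j:\ \theta_j\le0,\ |u_j|\ge L^{-2}}\Pr\{(Z_j,U_j)\in A(z,w)\}.$$

Translating $(Z_j,U_j)$ by $(-\nu,\kappa\nu)$ changes $X_j$ and leaves $Y_j$ fixed. The null probabilities of $A(z,w)$ and of its translate can therefore be compared without knowing the bias. In the translate, biased variants show up as an excess of large values of $|U_j|$, which can be measured.

Specifically, for $\nu>0$ let
$$\lambda=\kappa\nu/2,\qquad g(y)=\min\{1,e^{\lambda(|y|-2\lambda-c)}\},\qquad \sigma=e^{-\lambda^2-\lambda c},\qquad \Gamma=-\nu w+\tfrac12(1+\rho)\nu^2+\lambda c,$$
$$J=\sum_j1\{Z_j>z-\nu\},\qquad S=\sum_j1\{Z_j>z-\nu\}\{g(U_j)-\mathbb Eg(\xi)\}.$$
Lemma 3 in the Appendix shows that
$$\widehat B(z,w,\nu)=30L^4e^{\Gamma}\big\{\max(S,0)+L^4(1+\sigma\sqrt J)\big\}$$
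is an upper confidence bound for $B(z,w)$.

**Procedure 1 (FWER).**

(i) Form the grid $w_0,w_0+\epsilon,w_0+2\epsilon,\dots$ up to $(2+\rho)L$, where $w_0=(2+\rho)L/(3+\rho)$.

(ii) Find the smallest grid point $\widehat w$ with $\widehat B\{L,\widehat w,2\widehat w/(2+\rho)\}\le1/L$.

(iii) Report the variants with $(Z_j,U_j)\in A(L,\widehat w)$. Report nothing if no grid point qualifies.

**Procedure 2 (FDR at level $q$).**

(i) Set $P_j=\bar\Phi(Z_j)$ if $U_j\le c$, and $P_j=1$ otherwise. Apply the Benjamini-Hochberg (BH, 1995) procedure at level $q_1=q-\epsilon$, obtaining $\widehat r$ rejections.

(ii) Let $k$ be the smallest element of $\mathcal K=\{\min(2^i,m):i=0,1,\dots\}$ with $k\ge\widehat r$. Write $z_r=\bar\Phi^{-1}(q_1r/m)$ for $1\le r\le m$.

(iii) Report the rejections if $\widehat B\{z_k,\,z_k-\kappa c/2,\,L/(2+\rho)\}\le k/L^3$. Otherwise report nothing.

Validity does not depend on using the correct $\rho$. Another value merely reparametrizes model (1) and leaves the null hypotheses unchanged.

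### 2.4 Asymptotic Results

Let $d_m=m^{3/(3+\rho)^2}$. Theorem 2 shows that Theorem 1 is sharp, and Corollary 1 expresses the result as a relative efficiency. All proofs are in the Appendix.

**Theorem 2.** *In model (2), with $\rho>0$ fixed and $m\to\infty$, Procedure 1 has FWER $O(1/L)$ uniformly in $(\boldsymbol\theta,\mathbf u)$. If $\boldsymbol\theta$ has at most $s$ nonzero entries and at most $d_m$ variants are biased, then every unbiased variant with $\theta_j\ge a$ is reported with probability at least $p_m(a,s)-o(1)$, uniformly. Consequently, (3) holds with equality.*

Fix a target power in $(\alpha,1)$. Let $a^*$ be the infimum of the $a$ at which $\Pi_m(a,s)$ reaches it. Let $a_{PL}$ be the effect at which the Bonferroni test based on $X_j$ reaches it. Since $\theta_j^2$ is proportional to $n$, the relative efficiency is $\mathrm{RE}=\lim(a_{PL}/a^*)^2$.

**Corollary 1.** *In model (2), with $\rho>0$ fixed and $s=m^{\eta+o(1)}$ for some $0<\eta\le1$,*
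$$\mathrm{RE}=\min\Big\{1+\rho,\ \frac{4(1+\rho)}{\eta(2+\rho)}\Big\}.\tag{4}$$
*The full gain $1+\rho$ is thus attainable if and only if $\eta(2+\rho)\le4$. Weighted Bonferroni tests of the $X_j$, with normalized weights computed from $\mathbf Y$, have worst-case relative efficiency at most $1/\eta$.*

The same limits hold under short-range linkage disequilibrium.

**Corollary 2.** *Let $\mathbf Z$ and $\mathbf U$ be independent normal vectors with the means and variances in (2) and a common block-diagonal correlation matrix. If the blocks have size at most a fixed $\ell$, then (3) and Theorem 2 hold for $s\ge\ell$.*

For the FDR, our benchmark is an oracle analysis $D^\circ$. It applies BH at level $q-2\epsilon$ to the pooled p-values $\bar\Phi(Z_j)$, after setting those of the biased variants to one. In the absence of bias, $D^\circ$ is simply the efficient pooled BH analysis.

**Theorem 3.** *In model (2), fix $\rho>0$ and $0<q\le1/2$. For all sufficiently large $m$, Procedure 2 has FDR at most $q$ for every $(\boldsymbol\theta,\mathbf u)$. Its output $D$ satisfies*
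$$\max_j\Pr(j\in D^\circ\setminus D)\to0,\qquad \mathbb E\,\frac{|D^\circ\setminus D|}{\max(|D^\circ|,1)}\to0,$$
*uniformly over all $\boldsymbol\theta$ and all $\mathbf u$ with at most $d_m$ nonzero entries.*

The two error rates behave differently for a simple reason. A background large enough to hide some false discoveries supplies many more true ones. These dilute the false discovery proportion, but do nothing for the FWER.

## 3 UKB - Implications

Table 1 evaluates Eq. (4).

| $\rho$ | Pooling, not robust | Robust FWER, $\eta=2/3$ | Robust FWER, $\eta=1$ |
|---|---|---|---|
| 0.57 | 1.57 | 1.57 | 1.57 |
| 1 | 2 | 2 | 2 |
| 2 | 3 | 3 | 3 |
| 4 | 5 | 5 | 3.33 |
| 9 | 10 | 5.45 | 3.64 |
| $\to\infty$ | $\infty$ | 6 | 4 |

*Table 1: Best limiting efficiency relative to the PL.*

The bladder cancer analysis of Keret and Gorfine (2023) has 637 prevalent and 1,124 incident cases, which suggests $\rho\approx0.57$. The UKB breast cancer counts in Gorfine et al. (2024) suggest $\rho\approx1$. Both values are below 2. In the large-panel limit, the whole gain from the prevalent cases is then available without assuming that they are representative. The barrier applies when prevalent cases dominate, as they may for early-onset diseases or shortly after recruitment.

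## 4 Discussion

Any regular estimator that improves on the PL for one variant is sensitive to selection among the prevalent cases. Across a large panel this sensitivity can be removed. Asymptotically it costs nothing under FDR control, and its cost under FWER control is given by Eq. (4).

The results have three limitations. First, the limits are taken in order, $n\to\infty$ and then $m\to\infty$. The logarithmic safety factors in our procedures are large, and we make no numerical claim about a panel of 31 variants.

Second, attaining the bound in a cohort requires consistent estimates of both residuals and of $\rho$. This may fail if many onsets precede the earliest recruitment age. Theorem 1 is unaffected, since it allows $P_0$ to be known.

Third, the lower bound uses selection that follow-up cannot reveal. If participation is known to be ignorable and only the mortality models are in doubt, the observed deaths carry information about the bias, and larger gains may be possible.

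Finite-sample calibration and long-range dependence between variants are natural subjects for further work.

## Appendix A

### A.1 Assumptions and the Limiting Experiment

**A.1** Under $P_0$ the $G_j$ are bounded, have mean zero and variance one, and are independent of each other and of all other variables.

**A.2** Under $P_0$, in the population, $(R,C)$ is independent of the illness-death process, whose transitions admit hazard functions.

**A.3** $C\le t_*$ for some $t_*$ with $H_{12}(t_*)<\infty$, and $I_1,I_2>0$.

A local departure with score $\chi$ is a sequence of laws whose log-likelihood ratio to $P_0^n$ equals $n^{-1/2}\sum_i\chi_i-\mathbb E\chi^2/2+o_p(1)$ under $P_0$, where $\chi_i$ is the value of $\chi$ for person $i$.

*Proof of Proposition 1.* The density of one record relative to $P_0$ is
$$\exp\big\{\boldsymbol\beta^T\mathbf G\,1\{T_1\le C\}-(e^{\boldsymbol\beta^T\mathbf G}-1)H_{12}(C\wedge T_1\wedge T_2)+\boldsymbol\delta^T\mathbf G\phi_2\big\},$$
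divided by its $P_0$-expectation given $(R,\mathbf G)$. The normalizer does not involve $C$, because the likelihood ratio after recruitment is a martingale. All variables in the exponent are bounded, so the family is differentiable in quadratic mean. Its scores at zero are $\mathbf G(\phi_1+\phi_2)$ and $\mathbf G\phi_2$. By van der Vaart (1998, Theorem 7.2), the log-likelihood ratio of the sample is that of model (1), evaluated at $(\mathbf X,\mathbf Y)$, plus $o_p(1)$.

Since $D_n$ takes finitely many values, $(D_n,\mathbf X,\mathbf Y)$ converges in law under $P_0$ along a subsequence. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), it converges along the same subsequence under every $(\boldsymbol\theta,\mathbf b)$. The limit is reweighted by a function of $(\mathbf X,\mathbf Y)$ only. Hence the limiting conditional law of $D_n$ given $(\mathbf X,\mathbf Y)$ is free of the parameters, and it defines the procedure in (i).

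For (ii), the same lemma gives the limiting means $\theta_j\sqrt{I_1/I}$ and $\mathbb E(\chi_j\phi_2)/\sqrt{I_2}$. Now condition on the non-genetic data. Under $P_0$, the error from estimating a residual has mean zero and variance proportional to its average squared error. It is therefore $o_p(1)$, and remains so under the departure by contiguity. ∎

Procedures 1 and 2 are locally constant off a Lebesgue-null set, so their error rates and powers converge under part (ii).

### A.2 Proofs

Throughout, $m$ is large, and implied constants depend only on the fixed parameters.

**Lower bound**

*Proof of Theorem 1.* Fix a robust procedure $D$ and write $\tau=\tau_s$. Suppose first that $\tau>L/2$ and $a\ge\tau-c/2$. Then $s\to\infty$. Put $\nu=2\tau/(2+\rho)$ and $\lambda=\kappa\nu/2$, so that
$$\tau-\kappa\lambda=\nu,\qquad \log s=\nu^2+2\lambda^2,\qquad \nu\ge L/(2+\rho).$$
We use four laws for one pair $(Z_j,U_j)$.

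| Law | $(\theta_j,u_j)$ | Mean of $(Z_j,U_j)$ | Role |
|---|---|---|---|
| $F$ | $(a,0)$ | $(a,0)$ | tested variant |
| $Q_0$ | $(0,0)$ | $(0,0)$ | unbiased null |
| $Q_1$ | $(\kappa\lambda,0)$ | $(\kappa\lambda,0)$ | background effect |
| $Q_2$ | $(0,\lambda)$ | $(\kappa\lambda,\lambda)$ | biased null |

Let $\pi=s/(4m)$ and $N=L^{-1}e^{(\nu^2+\lambda^2)/2}$. Then $N^2e^{\lambda^2}=s/L^2$, so $N\le\sqrt s/L\le s/4$. Define the mixtures
$$Q=(1-\pi)Q_0+\pi Q_1,\qquad Q'=(1-\pi)Q_0+(\pi-N/m)Q_1+(N/m)Q_2 .$$

*Step 1: the mixtures cannot be told apart.* Since $Q\ge\pi Q_1$, the chi-square divergence satisfies
$$\chi^2(Q',Q)\le\frac{N^2}{m^2\pi}\,(e^{\lambda^2}-1)\le\frac4{mL^2}.$$
The total variation distance between the $(m-1)$-fold products is therefore at most $(e^{4/L^2}-1)^{1/2}=O(1/L)$.

*Step 2: null variants can imitate $F$.* Let $W=W_1\cup W_2$, where
$$W_1=\{(x,y):|x|\le L-\epsilon\},\qquad W_2=\{(x,y):|x-\tau|\le c,\ x-\kappa y/2\le\tau-\epsilon\}.$$
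On $W_1$ we have $dF/dQ_0\le e^{x^2/2}\le me^{1-\sqrt L}$. On $W_2$,
$$\begin{aligned}\log\frac{dF}{dQ_2}&\le\frac{(x-\kappa\lambda)^2}2-\lambda y+\frac{\lambda^2}2\\&=\frac{\nu^2+\lambda^2}2+\nu\Big(x-\frac{\kappa y}2-\tau\Big)+\frac{(x-\tau)^2}2\le\log(NL)-\nu\epsilon+\frac{c^2}2 .\end{aligned}$$
Here $\nu\epsilon\ge\sqrt L/(2+\rho)$ and $c^2=L^{1/4}$. Hence the null part of $Q'$ satisfies
$$(1-\pi)Q_0+(N/m)Q_2\ \ge\ (L/m)F\quad\text{on }W.\tag{S.1}$$

*Step 3: imitations are rarely reported.* Draw the types and data of all variants independently according to $Q'$. By (S.1), we can mark null variants at random, independently, so that
$$\Pr\{j\text{ is marked},\ (Z_j,U_j)\in E\}=(L/m)F(E\cap W)$$
for every measurable $E$. The number $K$ of marks is binomial, with mean $LF(W)$ and variance at most $L$. The FWER is at most $\alpha$ given the types, and hence unconditionally. Therefore
$$\mathbb E\,\#\{j\in D:\ j\text{ is marked}\}\le\mathbb E\big[K\,1\{D\text{ contains a null}\}\big]\le\alpha\,\mathbb EK+\mathbb E|K-\mathbb EK|\le\alpha LF(W)+\sqrt L .$$
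Let $\Pr_j'$ be the law under which variant $j$ follows $F$ and the others follow $Q'$ independently. Define $\Pr_j$ in the same way with $Q$. The left side of the last display equals
$$\frac Lm\sum_j{\Pr}'_j\{j\in D,\ (Z_j,U_j)\in W\}.$$
Using Step 1 and adding the probability of falling outside $W$, we get
$$\frac1m\sum_j{\Pr}_j(j\in D)\le\alpha+(1-\alpha)F(W^c)+O(L^{-1/2}).\tag{S.2}$$
Under $\Pr_j$ no variant is biased and $\theta_j=a$. By Chebyshev's inequality, there are at most $s$ nonzero effects with probability $1-O(1/s)$. Thus the right side of (S.2) bounds the worst-case power of $D$, up to $o(1)$.

*Step 4: evaluating the bound.* The set $W^c$ is contained in
$$\{x>L-\epsilon,\ x-\kappa y/2>\tau-\epsilon\}\cup\{x<\epsilon-L\}\cup\{x<\tau-c\}\cup\{y>2c/\kappa\}.$$
The first set has $F$-probability $p_m(a,s)+O(\epsilon)$, and the others have probability $o(1)$. This proves (3) in the present case.

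If $\tau>L/2$ and $a<\tau-c/2$, monotonicity in $a$ gives $\Pi_m(a,s)\le\Pi_m(\tau-c/2,s)\le\alpha+o(1)$.

If $\tau\le L/2$, repeat the argument with $Q=Q'=Q_0$ and $W=W_1$. It gives (3) with $\Phi(a-L)$ in place of $p_m(a,s)$, and these two differ by at most $\bar\Phi(L/\kappa)$.

Finally, under $Q'$ more than $\sqrt s$ variants are biased with probability at most $N/\sqrt s\le1/L$. The weaker requirement in the theorem therefore only replaces $\alpha$ by $\alpha+1/L$ in Step 3. ∎

**The confidence bound**

Write $g_0=\mathbb Eg(\xi)$, $\psi(u)=\mathbb Eg(\xi+u)-g_0$ and $\omega_j=\Pr(Z_j>z-\nu)$. In both procedures $\nu$ lies between two positive constant multiples of $L$, and we assume this below. In particular, $\lambda\to\infty$.

**Lemma 1.** *If $\theta_j\le0$, then $\Pr\{(Z_j,U_j)\in A(z,w)\}\le e^\Gamma\omega_j\,\mathbb Eg(U_j)$.*

*Proof of Lemma 1.* Let $f$ be the density of $(Z_j,U_j)$. Direct calculation gives
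$$\frac{f(x,y)}{f(x-\nu,y+\kappa\nu)}=\exp\big\{-\nu(x-\kappa y)+\nu\theta_j+\tfrac12(1+\rho)\nu^2\big\},$$
which does not involve $u_j$. On $A(z,w)$ we have $-\nu(x-\kappa y)<-\nu w+\lambda y$. Also, since $y\le c$ and $\kappa\nu=2\lambda$, we have $e^{\lambda y}\le e^{\lambda c}g(y+\kappa\nu)$. Thus
$$f(x,y)\le e^\Gamma g(y+\kappa\nu)f(x-\nu,y+\kappa\nu)\quad\text{on }A(z,w).$$
Integrate the right side over all $x>z$ and all $y$, and use the independence of $Z_j$ and $U_j$. ∎

**Lemma 2.** *For all $u$, $\psi(u)\ge0$ and $\mathbb E\{g(\xi+u)-g_0\}^2\le2\psi(u)+4\sigma^2$. If $|u|\ge L^{-2}$, then $\mathbb Eg(\xi+u)\le5L^4\psi(u)$.*

*Proof of Lemma 2.* Both $g$ and $2g-g^2$ are nondecreasing in $|y|$, and $|\xi+u|$ increases stochastically with $|u|$. Hence $\psi$ is nonnegative and nondecreasing in $|u|$, and $\mathbb Eg(\xi+u)^2\le\mathbb Eg(\xi)^2+2\psi(u)$. Moreover,
$$g_0^2\le\mathbb Eg(\xi)^2\le e^{-4\lambda^2-2\lambda c}\,\mathbb Ee^{2\lambda|\xi|}\le2\sigma^2.\tag{S.3}$$
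As $(g-g_0)^2\le g^2+g_0^2$, the first sentence follows.

Next, $g(3)/g(\sqrt3)=e^{(3-\sqrt3)\lambda}\to\infty$, so for large $m$,
$$\mathbb E\{(\xi^2-3)g(\xi)\}\ge6g(3)\Pr(|\xi|\ge3)-3g(\sqrt3)\ge0 .$$
For $|u|\le1$ this gives
$$\mathbb Eg(\xi+u)=e^{-u^2/2}\,\mathbb E\{g(\xi)\cosh(u\xi)\}\ge(1-u^2/2)(1+3u^2/2)g_0\ge(1+u^2/4)g_0 .$$
By monotonicity, $g_0\le4L^4\psi(u)$ whenever $|u|\ge L^{-2}$. Adding $\psi(u)$ to both sides completes the proof. ∎

**Lemma 3.** *Fix $(z,w,\nu)$. For every $(\boldsymbol\theta,\mathbf u)$, $B\le\widehat B$ with probability at least $1-2L^{-4}$. If at most $d$ variants are biased, then with probability at least $1-2L^{-4}$,*
$$\widehat B\le60L^8e^\Gamma(1+d+\sigma\sqrt J).\tag{S.4}$$

*Proof of Lemma 3.* Let $\Psi=\mathbb ES=\sum_j\omega_j\psi(u_j)$. Lemmas 1 and 2 give
$$B\le5L^4e^\Gamma\Psi,\qquad \operatorname{Var}S\le2\Psi+4\sigma^2\mathbb EJ.$$
Also $\operatorname{Var}J\le\mathbb EJ$. Put $t=L^2$. By Chebyshev's inequality, with probability at least $1-2t^{-2}$,
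$$\mathbb EJ\le J+t\sqrt{\mathbb EJ},\qquad \Psi\le S+t\sqrt{2\Psi}+2t\sigma\sqrt{\mathbb EJ}.$$
The first inequality implies $\mathbb EJ\le2J+t^2$. Since $t\sqrt{2\Psi}\le\Psi/2+t^2$ and $\sigma\le1$, the second then implies
$$\Psi\le2S+2t^2+4t\sigma(\sqrt{2J}+t)\le2\max(S,0)+6t^2(1+\sigma\sqrt J).$$
Hence $B\le\widehat B$.

For (S.4), condition on $\mathbf Z$. The biased variants contribute at most $d$ to $S$. The others contribute at most $J$ independent centered terms, each with variance at most $2\sigma^2$ by (S.3). So $S\le d+t\sigma\sqrt J$ with probability at least $1-2t^{-2}$, and (S.4) follows. ∎

We will also use the identity
$$\sigma e^\Gamma=\exp\{-\nu w+(2+\rho)\nu^2/4\}.\tag{S.5}$$

**Attainment**

*Proof of Theorem 2. Validity.* The probability that some null variant with $|u_j|<L^{-2}$ has $Z_j>L$ is at most $m\bar\Phi(L-\kappa L^{-2})=O(1/L)$.

The grid has $O(L^{3/2})$ points. By Lemma 3, all its confidence bounds hold simultaneously with probability $1-O(L^{-5/2})$. Let $w^\circ$ be the smallest grid point with $B(L,w^\circ)\le1/L$, and note that it is not random. When the bounds hold, every reported variant lies in $A(L,w^\circ)$, and nothing is reported if $w^\circ$ does not exist. That region contains a null variant with $|u_j|\ge L^{-2}$ with probability at most $1/L$. Hence the FWER is $O(1/L)$.

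*Power.* Let $w$ be the smallest grid point that is at least $\max(\tau_s,w_0)+\epsilon$, and let $\nu=2w/(2+\rho)$. Then
$$\frac{2L}{3+\rho}\le\nu<L,\qquad w+\frac\nu2\ge L+\epsilon,\qquad \sigma e^\Gamma=e^{-\nu w/2},$$
and
$$e^\Gamma=e^{-\nu^2/2+\lambda c}\le m^{-4/(3+\rho)^2+o(1)}.$$
By Markov's inequality, $J\le L\{d_m+s+m\bar\Phi(L-\nu)\}$ with probability at least $1-1/L$. Furthermore,
$$se^{-\nu w}=e^{2(\tau_s^2-w^2)/(2+\rho)}\le e^{-\nu\epsilon},\qquad m\bar\Phi(L-\nu)e^{-\nu w}\le e^{-\nu(w+\nu/2-L)}\le e^{-\nu\epsilon}.$$
Substituting in (S.4), with probability tending to one,
$$\widehat B(L,w,\nu)=O(L^9)\big(d_me^\Gamma+e^{-\nu\epsilon/2}\big)=o(1/L).$$
On this event $\widehat w\le\max(\tau_s,w_0)+2\epsilon$.

The conditions $Z_j>L$ and $U_j\le c$ already imply $Z_j-\kappa U_j/2>w_0+2\epsilon$. An unbiased variant with $\theta_j\ge a$ is therefore reported with probability at least
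$$\Pr(Z_j>L,\ Z_j-\kappa U_j/2>\tau_s+2\epsilon)-\bar\Phi(c)-o(1)\ge p_m(a,s)-o(1).$$
To obtain equality in (3), let $e_m\to0$ bound the FWER of Procedure 1. Report every variant with probability $\alpha-e_m$, and otherwise run Procedure 1. ∎

*Proof of Corollary 1.* Theorems 1 and 2 give $a^*=\max(L,\tau_s)+O(1)$, while $a_{PL}=\sqrt{1+\rho}\,L+O(1)$. Since $\tau_s^2/L^2\to\eta(2+\rho)/4$, Eq. (4) follows.

A weighted Bonferroni test reports $j$ if $\bar\Phi(X_j)\le\alpha v_j(\mathbf Y)$, where $v_j\ge0$ and $\sum_jv_j\le1$. Give $s$ variants the effect $a$. One of them has $\mathbb Ev_j\le1/s$, and hence $\Pr(v_j>L/s)\le1/L$. Its power is at most
$$1/L+\Phi\big\{a/\sqrt{1+\rho}-\bar\Phi^{-1}(\alpha L/s)\big\}.$$
Reaching the target power thus requires $a^2\ge\{\eta-o(1)\}(1+\rho)L^2$. ∎

*Proof of Corollary 2.* The proof of Theorem 2 uses independence between variants only in the variance bounds of Lemma 3. Under block dependence these bounds, and the resulting failure probabilities, grow by a factor of at most $\ell$.

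For (3), choose one representative $j$ in each of the $m'\ge m/\ell$ blocks. For the other members $i$ of its block, set $(\theta_i,u_i)=\Sigma_{ij}(\theta_j,u_j)$, where $\Sigma$ is the correlation matrix. The residuals $Z_i-\Sigma_{ij}Z_j$ and $U_i-\Sigma_{ij}U_j$ are independent of the representatives and have a parameter-free law. Any robust procedure therefore induces a randomized robust procedure for the $m'$ independent representatives.

Apply Theorem 1 with $m'$ and $s'=\lfloor s/\ell\rfloor$. This changes $L$ by $o(1)$. If $\tau_s>L/2$, it also changes $\tau_s$ by $o(1)$. Otherwise both versions of $p_m$ equal $\Phi(a-L)+o(1)$. ∎

**False discovery rate**

*Proof of Theorem 3.* We have $0\le z_r\le L+o(1)$ for all $r$, and $|\mathcal K|=O(L^2)$. The normal hazard function is increasing and is at most $1+z$ at $z\ge0$. Hence
$$\bar\Phi(z-x)\le e^{x(1+z)}\bar\Phi(z),\qquad x,z\ge0.\tag{S.6}$$

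*Validity.* Consider first a null variant with $|u_j|<L^{-2}$. By (S.6), for every $r$,
$$\Pr(P_j\le q_1r/m)\le\{1+O(1/L)\}\,q_1r/m.$$
Let $\widehat r_j$ be the number of BH rejections when $P_j$ is replaced by zero, which is independent of $P_j$. BH rejects $j$ exactly when $P_j\le q_1\widehat r_j/m$, and then $\widehat r=\widehat r_j$. Conditioning on $\widehat r_j$ shows that these variants together contribute at most $q_1+O(1/L)$ to the FDR. Step (iii) can only reduce this contribution.

For the remaining null variants, let $V_k$ be the number that fall in $A(z_k,z_k-\kappa c/2)$. Let $\mathcal K_0$ be the nonrandom set of $k\in\mathcal K$ with $\mathbb EV_k\le k/L^3$. By Lemma 3, outside an event of probability $O(L^{-2})$, a nonempty report has its $k$ in $\mathcal K_0$. Since $k/2\le\widehat r\le k$, these variants contribute at most
$$O(L^{-2})+\sum_{k\in\mathcal K_0}2\,\mathbb EV_k/k=O(1/L).$$
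The FDR is thus at most $q-L^{-1/2}+O(1/L)\le q$.

*Step (iii) passes.* Suppose that at most $d_m$ variants are biased, and let $\nu=L/(2+\rho)$. Consider the event that, for every $k\in\mathcal K$, inequality (S.4) holds and at most half of the unbiased variants with $Z_j>z_k-\nu$ have $U_j>c$. By Lemma 3 and Markov's inequality given $\mathbf Z$, its probability is at least $1-2|\mathcal K|\{L^{-4}+\bar\Phi(c)\}\to1$.

Work on this event with the realized $k$. Write $z=z_k$ and $y=m\bar\Phi(z-\nu)/q_1$, so that $y>k\ge\widehat r$. At most $y$ variants have both $Z_j>z-\nu$ and $U_j\le c$. This is trivial if $y>m$. Otherwise, more than $y$ such variants would force BH to make at least $\lceil y\rceil>\widehat r$ rejections. By (S.6), it follows that
$$J\le2y+d_m\le2ke^{\nu(1+z)}+d_m .$$
Next, $k=m\bar\Phi(z)/q_1$ and $\nu\le L/2$ give
$$\log k\ge(L^2-z^2)/2-O(\log L)\ge\nu(L-z)-o(L^2).$$
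Using (S.5), $w=z-\kappa c/2$ and $(2+\rho)\nu^2=\nu L$, we obtain
$$\frac{e^\Gamma}k\le e^{-\nu L/2+o(L^2)}=m^{-1/(2+\rho)+o(1)},\qquad \frac{\sigma e^\Gamma\sqrt{ke^{\nu(1+z)}}}{k}\le e^{-\nu L/4+o(L^2)}.$$
Since $3/(3+\rho)^2<1/(2+\rho)$, inequality (S.4) bounds $\widehat B/k$ by a negative power of $m$. Step (iii) therefore passes.

*Comparison with $D^\circ$.* The set $D^\circ$ depends on the data only through $\mathbf Z$, and it contains only unbiased variants. Suppose that its size $r$ is positive, and let $r'$ of its members have $U_j\le c$. By Markov's inequality, $r'\ge(1-\epsilon)r$ with conditional probability at least $1-\bar\Phi(c)/\epsilon\to1$. These $r'$ members then satisfy
$$P_j\le(q_1-\epsilon)r/m\le q_1r'/m,$$
so Step (i) rejects all of them.

Hence $D\supseteq\{j\in D^\circ:U_j\le c\}$ with probability tending to one, uniformly. Given $\mathbf Z$, each member of $D^\circ$ has $U_j>c$ with probability $\bar\Phi(c)\to0$. Both conclusions follow. ∎
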